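# Energy-Optimal Two-Stage Beamforming for Equally Spaced Users: A Parity Effect and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bandit-based two-stage beamforming (TSB) learns the beams that collect the most energy while each user sees at most $\tau$ of them, and then applies zero-forcing (ZF). This paper asks what spectral efficiency (SE) those beams deliver. We consider $K$ equally spaced users with a common symmetric angular spectrum that yields one strongest beam per user spacing. Fading is independent Rayleigh across beams, the effective channel is known, and $\tau$ is the smallest value that can support nearly all users. As $K\to\infty$ with $\tau$ fixed, the answer depends on the parity of $\tau$. For odd $\tau$, ZF is within a constant per user of the sum capacity. For even $\tau$, the SE per user of any ZF scheme serving all but $o(K)$ users tends to zero at every signal-to-noise ratio (SNR) $\rho$. Moreover, as $\rho\to\infty$, the best linear precoder then loses $(c_*+o(1))(\sigma^2\ln\rho)^{1/3}$ nats per user. Here $\sigma^2>0$ depends on the spectrum, and $c_*\approx0.54$ is a universal constant determined by the equation $y''=y^2-x^2$. A polynomial-time user selection attains this loss.**

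***Index Terms*—Massive MIMO, two-stage beamforming, linear precoding, Lyapunov exponent, Brownian excursion.**

## I. INTRODUCTION

TSB shortens downlink training in frequency division duplex massive MIMO by letting each user see only a few beams [1], [2]. The first stage selects the beams, and the second stage cancels the interference on the resulting sparse channel. Active channel sparsification selects discrete Fourier transform (DFT) beams to maximize the rank of this channel [2]. Song *et al.* [3] avoid covariance estimation by maximizing the received energy with a combinatorial multi-armed bandit (CMAB), followed by ZF. Their regret analysis concerns energy, and does not determine the SE of the arm that is eventually learned.

For a fixed full-rank channel, linear precoding loses a constant at high SNR [4], although the loss is unbounded over all channels [5]. Banded channels like those produced by TSB have been studied as multicell models. Jing *et al.* [6] found a singularity of ZF in a nonfading model with random phases, and treated fading numerically. Levy *et al.* [7] expressed the high-SNR sum capacity of fading banded channels through Lyapunov exponents. In physics, Brouwer *et al.* [8] showed for weakly disordered chiral wires that an exponent vanishes according to the parity of the width. Shapiro [9] proved zero-energy localization on chiral strips when no exponent vanishes. The parity mechanism used below is the one in [8]. None of these works gives the rate of the best linear precoder on a long fading banded channel.

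In this paper, we determine that rate for the energy-optimal beams of [3], under the regular geometry of Section II and with $K\to\infty$ before $\rho\to\infty$. For even $\tau$, we reduce the joint optimization of precoders, powers and scheduling to the placement of drains on a Brownian landscape, and we solve this placement problem exactly. To our knowledge, the resulting cube-root law and its constant are new even for $\tau=2$. We also show that, when users are at least $\tau$ beams apart, another feasible arm has a bounded loss.

*Notations:* Rates are in nats, and $\Gamma=\ln\rho$. The $k$-th unit vector is $\mathbf e_k$. The interval between $x$ and $d$ is written $[x,d]$ in either order. Constants $C$ and $c$ depend only on the fixed model parameters. A random variable is called *moderate* if all its moments are finite.

## II. PRELIMINARY

Fix integers $\tau\ge2$ and $b\ge1$, and let $m=\tau-1$. We split $b(K+m)$ consecutive DFT beams into groups of $b$. The angle range (AR) $\Phi_k$ of user $k$ consists of groups $k,\dots,k+m$. As in [3, Eq. (4)], a user's channel vanishes outside its AR.

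The coefficient of user $k$ on beam $j$ of group $k+i$ is $\mathcal{CN}(0,p(ib+j))$. The coefficients are independent across users, beams and slots. We make two assumptions.

* **(A1)** The spectrum $p$ is positive, sums to one, and satisfies $p(x)=p(\tau b+1-x)$.
* **(A2)** The beam energy $\mu_j=\sum_{i=0}^m p(ib+j)$ has a unique maximizer $j_0\in\{1,\dots,b\}$.

Given (A1), assumption (A2) holds if $b=1$, or if $b$ is odd and $p$ is strictly concave. By symmetry, $j_0$ is the center of the group, and $p_i:=p(ib+j_0)$ satisfies $p_i=p_{m-i}$.

A super arm $\mathcal A$ is a set of beams. Its effective channel $\mathbf G$, with rows $\mathbf g_k$, is perfectly known. The noise variance is one, and the total power is $K\rho$. A power allocation is a vector $\mathbf q\ge0$ with $\sum_kq_k\le K\rho$, and it may depend on $\mathbf G$. The SE per user is the expected sum rate divided by $K$. We omit the training overhead, which is a fixed factor.

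If ZF serves a set $\mathcal U$, then user $k\in\mathcal U$ has rate $\ln(1+q_k/N_k(\mathcal U))$, where
$$N_k(\mathcal U)=\inf\{\|\mathbf w\|^2:(\mathbf{Gw}-\mathbf e_k)_n=0\ \text{for all }n\in\mathcal U\}.\tag{1}$$
A ZF scheme is *nearly full* if it always serves at least $K-o(K)$ users, which may be chosen using $\mathbf G$. When $\mathbf G$ has full row rank, the pseudo-inverse precoder of [3] is ZF of all users.

By uplink–downlink duality [10], the largest sum rate of any linear precoder, with interference treated as noise, is $\max_{\mathbf q}\sum_kr_k$. Here $r_k=0$ if $q_k=0$, and otherwise
$$r_k=\ln\frac{q_k}{J_k},\qquad J_k=\min_{\mathbf w}\Big\{\|\mathbf w\|^2+\sum_nq_n|(\mathbf{Gw}-\mathbf e_k)_n|^2\Big\}.\tag{2}$$
Indeed, $J_k/q_k$ is the minimum mean squared error in the dual uplink. For $\rho\ge1$,
$$r_k\le\ln(1+q_k)+\ln(1+\|\mathbf g_k\|^2)\le\bar r_k:=\ln(\rho+q_k)+\ln(1+\|\mathbf g_k\|^2).\tag{3}$$
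Jensen's inequality gives
$$\mathbb E\sum_k\bar r_k\le K(\Gamma+\ln4).\tag{4}$$
By Hadamard's inequality, $\max_{\mathbf q}\sum_k\bar r_k$ also bounds the sum capacity $\max_{\mathbf q}\ln\det(\mathbf I+\mathbf G^H\mathrm{diag}(\mathbf q)\mathbf G)$.

## III. THE SPECTRAL EFFICIENCY OF THE LEARNED SUPER ARM

### A. Problem Formulation

With the ARs known, the first stage of [3] solves
$$\mathcal P_1:\quad\max_{\mathcal A}\ \mathcal E(\mathcal A):=\mathbb E\|\mathbf G\|_F^2\qquad\text{s.t. }|\mathcal A\cap\Phi_k|\le\tau\ \text{for all }k.$$
All groups are covered by $K/\tau+O(1)$ ARs. A bound $\tau'<\tau$ would therefore allow only $\tau'K/\tau+O(1)$ beams, so $\tau$ is the smallest bound that can support nearly all users.

A sequence of feasible arms, indexed by $K$, is *energy-optimal* if $\mathcal E(\mathcal A)$ is within $o(K)$ of the maximum. Exact maximizers are included. A CMAB policy with sublinear regret for $\mathcal P_1$ plays exact maximizers in all but a vanishing fraction of the slots, so these arms determine its long-run SE.

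Let $\mathcal A^\circ$ consist of the center beam of every group. User $k$ is *regular* if $\mathcal A\cap\Phi_k=\mathcal A^\circ\cap\Phi_k$. Denote the set of regular users by $\mathcal R$.

*Lemma 1:* For an energy-optimal sequence, $|\mathcal R|=K-o(K)$.

*Proof:* Give beam $j$ of each group the weight $\mu_j$, and let $\omega_k$ be the weight of $\mathcal A\cap\Phi_k$. Outside $\Phi_1\cup\Phi_K$, each beam is seen by exactly $\tau$ users and has mean energy equal to its weight. Hence $\mathcal E(\mathcal A)=\tau^{-1}\sum_k\omega_k+O(1)$. A regular user has $\omega_k=\tau\mu_{j_0}$. By (A2) and feasibility, any other user has $\omega_k\le\tau\mu_{j_0}-c$. Comparison with $\mathcal A^\circ$ proves the claim. ∎

### B. Reduction to a Scalar Walk

Let $h_{n,i}\sim\mathcal{CN}(0,p_i)$ be the coefficient of user $n$ on the center of group $n+i$. We extend these rows independently to all $n\in\mathbb Z$, and put
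$$(\mathbf{Hw})_n=\sum_{i=0}^mh_{n,i}w_{n+i}.$$
With $\mathbf s_n=(w_n,\dots,w_{n+m-1})^T$, this is equivalent to
$$\mathbf s_{n+1}=\mathbf A_n\mathbf s_n+\mathbf e_m(\mathbf{Hw})_n/h_{n,m}.\tag{5}$$
The $\mathbf A_n$ are i.i.d. companion matrices, and $\ln\|\mathbf A_n^{\pm1}\|$ is moderate. The next lemma applies standard methods for random matrix products [11].

*Lemma 2:* There is a stationary sequence of bases $\mathbf V_n=[\mathbf v_n^1,\dots,\mathbf v_n^m]$ of unit vectors with $\mathbf A_n\mathbf v_n^i=a_n^i\mathbf v_{n+1}^i$. Define
$$\boldsymbol\beta_n=\mathbf V_{n+1}^{-1}\mathbf e_m/h_{n,m},\qquad S_0^i=0,\qquad S^i_{n+1}-S^i_n=\ln|a_n^i|^2.$$
Then the following hold.

a) The variables $\ln\|\mathbf V_n^{-1}\|$, $\ln|a_n^i|$ and $\ln|\beta_n^i|$ are moderate.

b) We have $S_n^i=n\lambda_i+M_n^i+Y_n^i-Y_0^i$. Here $M^i$ has moderate, stationary, ergodic martingale increments, and $Y^i$ is moderate and stationary.

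c) The exponents satisfy $\lambda_1>\dots>\lambda_m$ and $\lambda_i=-\lambda_{m+1-i}$. Thus none vanishes for odd $\tau$, and only $\lambda_{\tau/2}$ vanishes for even $\tau$.

d) For even $\tau$, the walk $S:=S^{\tau/2}$ satisfies
$$\sigma^2:=\lim_{n\to\infty}\frac{\operatorname{Var}S_n}{n}\ge\frac{12}{\tau^3-\tau}.$$

*Proof:* We have $\mathbf A_m\cdots\mathbf A_1=-\mathbf L^{-1}\mathbf U$, where $\mathbf L$ and $\mathbf U$ are independent lower and upper triangular Gaussian matrices. By the LU decomposition, this product has an a.e. positive density $f$ with respect to Haar measure on $\mathrm{GL}_m(\mathbb C)$.

The law $\nu$ of a product of $2m$ matrices therefore dominates the continuous positive function $\min(f,1)*\min(f,1)$. Consequently, for some $\epsilon\in(0,1)$,
$$\nu=\epsilon\nu_0+(1-\epsilon)\nu_1,\tag{6}$$
where $\nu_0$ is normalized Haar measure on $\{g:\|g\|,\|g^{-1}\|\le2\}$. By unitary invariance, a $\nu_0$-distributed matrix, or its inverse, sends every flag to a uniform flag.

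An i.i.d. product with full support in $\mathrm{GL}_m(\mathbb C)$ and finite logarithmic moments has $m$ distinct Lyapunov exponents (the Guivarc'h–Raugi criterion, see [11]). The two-sided Oseledets theorem [12] gives the bases $\mathbf V_n$, with $\lambda_i$ equal to twice the exponents. The reflection $w_j\mapsto w_{-j}$ preserves the law of the equations $\mathbf{Hw}=0$, because $p_i=p_{m-i}$. It reverses all growth rates, which proves c).

The flag $F_n=(\mathrm{span}(\mathbf v_n^1,\dots,\mathbf v_n^i))_i$ depends only on the rows before $n$. The flag $F'_n=(\mathrm{span}(\mathbf v_n^i,\dots,\mathbf v_n^m))_i$ depends only on the remaining rows. Hence they are independent. Iterating (6), each has the law of a uniform flag moved by an independent matrix $g$, which is a product of a geometric number of $\nu_1$-matrices or their inverses.

Given $g$, the density of that flag is at most $(\|g\|\|g^{-1}\|)^C$, and the logarithm of this bound is moderate. Suppose that a function $X$ of two flags has an exponential tail for independent uniform flags. Splitting according to whether the joint density bound exceeds $e^{ct}$, with $c$ small, shows that $\mathbb P(X(F_n,F_n')>t)$ decays faster than every power of $t$.

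We apply this observation twice. First, let $\mathbf Q$ be the unitary change of basis between orthonormal bases adapted to the two flags, and let $\mathbf Q_i$ be its leading $i\times i$ block. The projection onto the first $i$ vectors $\mathbf v^j$ along the others has norm at most $|\det\mathbf Q_i|^{-1}$. Hence $\|\mathbf V^{-1}\|\le C\max_i|\det\mathbf Q_i|^{-1}$.

Second, $|(\mathbf V^{-1}\mathbf e_m)_i|\ge|\mathbf n_i^H\mathbf e_m|$, where $\mathbf n_i$ is the unit normal to $\mathrm{span}(\mathbf v^j:j\ne i)$. For uniform flags, $|\det\mathbf Q_i|^2$ and $|\mathbf n_i^H\mathbf e_m|^2$ are (possibly empty) products of beta variables, so their logarithms have exponential tails. Together with $\|\mathbf A_n^{-1}\|^{-1}\le|a_n^i|\le\|\mathbf A_n\|$, this proves a).

For b), fix $i$. Let $\chi(\mathbf A,F)$ be twice the logarithm of the factor by which $\mathbf A$ stretches the $i$-th successive quotient of $F$. Let $d_n\in[\|\mathbf V_n^{-1}\|^{-1},1]$ be the distance from $\mathbf v_n^i$ to $\mathrm{span}(\mathbf v_n^j:j<i)$. Then
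$$\ln|a_n^i|^2=\chi(\mathbf A_n,F_n)+2\ln d_n-2\ln d_{n+1}.$$
By (6), the Markov chain $F_n$ satisfies Doeblin's condition. Since $\mathbb E\chi(\mathbf A,F)$ is bounded in $F$, there is a bounded function $u$ with
$$u(F)-\mathbb Eu(\mathbf AF)=\mathbb E\chi(\mathbf A,F)-\lambda_i.$$
Thus b) holds with martingale increments $\chi(\mathbf A_n,F_n)-\lambda_i+u(F_{n+1})-u(F_n)$ and with $Y^i_n=-u(F_n)-2\ln d_n$.

The limit in d) exists by b). For $n>m$, let $\kappa(j)=\min(\max(j,m),n)$, and let $\bar\kappa_k$ be the average of $\kappa(k),\dots,\kappa(k+m)$. Multiply each $h_{k,i}$ by $e^{-\theta(\kappa(k+i)-\bar\kappa_k)/2}$. The solutions of $\mathbf{Hw}=0$ become $e^{\theta\kappa(j)/2}w_j$, so $S_n$ increases by exactly $\theta(n-m)$.

Fewer than $n$ rows change. Since $\kappa$ is 1-Lipschitz, each of them has Fisher information
$$\sum_i(\kappa(k+i)-\bar\kappa_k)^2\le(\tau^3-\tau)/12$$
about $\theta$. The Cramér–Rao inequality gives $\operatorname{Var}S_n\ge12(n-m)^2/(n(\tau^3-\tau))$, which proves d). ∎

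For even $\tau$, the invariance principle for stationary ergodic square-integrable martingale differences [13, Thm. 18.3] and Doob's inequality give
$$\frac{S_{\lfloor nx\rfloor}}{\sigma\sqrt n}\Rightarrow B(x),\qquad\mathbb E\max_{0\le j\le n}S_j^2\le Cn,\tag{7}$$
where $B$ is standard Brownian motion. The next lemma shows that $S$ controls all linear precoders.

*Lemma 3:* There is a stationary moderate sequence $\xi_n\ge0$ with the following properties, where $\Delta_I=\ln(5m|I|)+3\max_{n\in I}\xi_n$ for an integer interval $I$.

a) If $\tau$ is odd and $k\in\mathcal R$, then $N_k(\mathcal R)\le e^{\xi_k}$.

b) If $\tau$ is even, $k\in\mathcal R$, and $k\ne n$ both lie in $I$, then
$$\ln N_k(\mathcal R\setminus\{n\})\le\max_{[k,n]}S-S_k+\Delta_I.\tag{8}$$

c) If $\tau$ is even, $u\le k<v$ lie in $I$, and users $u,\dots,v-1$ are regular, then
$$\frac1{J_k}\le e^{\Delta_I}\Big(e^{S_k-S_u}+e^{S_k-S_v}+\sum_{n=u}^{v-1}\frac{e^{S_k-S_n}}{q_n}\Big).\tag{9}$$
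If these users all belong to $\mathcal U$, then $1/N_k(\mathcal U)$ satisfies (9) without the sum.

*Proof:* In the coordinates $\mathbf z_n=\mathbf V_n^{-1}\mathbf s_n$, recursion (5) becomes
$$z^i_{n+1}=a_n^iz_n^i+\beta_n^i(\mathbf{Hw})_n.$$
We construct $\mathbf w^{(k)}$ with $\mathbf H\mathbf w^{(k)}=\mathbf e_k$ by taking $z^i_n=0$ on $n\le k$ if $\lambda_i\le0$, and on $n>k$ if $\lambda_i>0$. On the other side,
$$|z_n^i|^2=|\beta_k^i/a_k^i|^2e^{S_n^i-S_k^i}.$$

Burkholder's inequality and Lemma 2 give $\mathbb E|S_n^i-S_k^i-\lambda_i(n-k)|^s\le C_s|n-k|^{s/2}$ for all $s\ge2$. For $\lambda_i\ne0$, a union bound then shows that the supremum of $S_n^i-S_k^i+|\lambda_i||n-k|/2$ over that side is moderate. We can therefore choose $\xi$ so that
$$m\sum_n\sum_{i:\lambda_i\ne0}|z_n^i|^2\le e^{\xi_k}.$$
We also have $\|\mathbf w\|^2\le m\sum_{n,i}|z_n^i|^2$. Deleting the entries of $\mathbf w$ on beams outside $\mathcal A$ does not affect any regular user. This proves a).

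Now let $\tau$ be even, and drop the superscript $\tau/2$. Put $\pi_0=1$, $\pi_{n+1}=a_n\pi_n$ and $\alpha_n=\beta_n/\pi_{n+1}$. Then $|\pi_n|^2=e^{S_n}$, and
$$z_{n+1}/\pi_{n+1}-z_n/\pi_n=\alpha_n(\mathbf{Hw})_n.\tag{10}$$
By Lemma 2a), we may enlarge $\xi_n$ so that it also bounds $\big|\ln|\alpha_n|^2+S_n\big|$, $2\ln\|\mathbf V_n^{-1}\|$ and $|S_{n+1}-S_n|$.

For b), take $\mathbf w=\mathbf w^{(k)}-(\alpha_k/\alpha_n)\mathbf w^{(n)}$. Then $\mathbf{Hw}$ agrees with $\mathbf e_k$ except at $n$. The coordinate $z_j$ vanishes outside $[k,n]$ and satisfies $|z_j|^2\le e^{\xi_k+S_j-S_k}$ inside. The other coordinates contribute at most $2e^{\xi_k}+2e^{\xi_k+2\xi_n+S_n-S_k}$ to $\|\mathbf w\|^2$. Adding these terms gives (8).

For c), take any precoder $\mathbf w$ and sum (10) over the regular users $u,\dots,v-1$:
$$\alpha_k=\frac{z_v}{\pi_v}-\frac{z_u}{\pi_u}-\sum_{n=u}^{v-1}\alpha_n(\mathbf{Gw}-\mathbf e_k)_n.$$
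Here $|z_u|^2\le e^{\xi_u}\|\mathbf w\|^2$, and similarly for $v$. The Cauchy–Schwarz inequality and (2) give (9). For a ZF precoder, the sum vanishes. ∎

Since $\xi_n$ is moderate, we have
$$\mathbb E\Delta_I=O(|I|^{1/4}).\tag{11}$$

### C. The Limiting User Selection Problem

By (8), the loss of a user is controlled by the highest point of $S$ between that user and a silenced one. Silencing a user costs about $\Gamma$. If $S$ is viewed as a flooded landscape, the silenced users are drains, and the loss is the depth of the remaining water.

For a continuous function $f$ on $[0,T]$ and a finite set $D\subset[0,T]$, define
$$\delta_D(x)=\min_{d\in D\cup\{0,T\}}\max_{[x,d]}f-f(x),\qquad W_T(f)=\inf_D\Big\{|D|+\int_0^T\delta_D(x)\,dx\Big\}.\tag{12}$$
The functional $W_T$ is $2T$-Lipschitz in the uniform norm, and $W_T(0)=0$.

For $u>f(x)$, let $P(x,u)$ be the component of $\{f<u\}$ containing $x$. We call it a *basin* at level $u$ if it contains neither $0$ nor $T$. Then $\int\delta_D$ is the area of the set of pairs $(x,u)$ for which $P(x,u)$ is a basin that misses $D$.

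The largest area that one drain can release from a basin $P$ at level $u$ is
$$Z(P,u)=\max_{d\in P}\int_{f(d)}^u|P(d,v)|\,dv=\max_{d\in P}\int_P\big(u-\max_{[x,d]}f\big)dx.\tag{13}$$
The maximum exists because the last integral is continuous in $d$ and vanishes at the ends of $P$. The value $Z$ increases strictly when we pass to a containing basin at a higher level. The next lemma is a continuous relative of the greedy construction of tree cores [14].

*Lemma 4:* $W_T(f)$ equals the area of
$$\Omega=\{(x,u):P(x,u)\text{ is a basin and }Z(P(x,u),u)\le1\}.$$

*Proof:* By (13), each drain releases at most unit area from $\Omega$. Hence $W_T(f)\ge|\Omega|$.

Call a basin critical if $Z=1$. By strict monotonicity, distinct critical basins are disjoint. Their widths are at least $1/(\max f-\min f)$, so there are finitely many. Let $D$ contain one maximizer of (13) from each. These drains release disjoint unit areas from $\Omega$.

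Consider any basin with $Z>1$ and a maximizer $d$. Let $v$ be the level at which the first integral in (13) reaches one. Then $P(d,v)$ is critical, since a better point for $P(d,v)$ would also be better for the original basin. Thus every basin with $Z>1$ meets $D$, and $\int\delta_D\le|\Omega|-|D|$. ∎

*Lemma 5:* The problem
$$y''=y^2-x^2\quad(x\ge0),\qquad y'(0)=0,\qquad\lim_{x\to\infty}(y(x)-x)=0\tag{14}$$
has a unique positive solution, and
$$\lim_{T\to\infty}\frac{\mathbb EW_T(B)}T=c_*:=\Big(\frac38\Big)^{1/3}y(0)^2.\tag{15}$$

*Proof:* Extend $B$ to the whole line. Let $\zeta_u$ be the width of the basin containing $0$ at level $u>0$, and let $Z_u$ be its value (13). By Lemma 4, stationarity of increments and monotone convergence, the limit in (15) exists and equals
$$c_0=\int_0^\infty\mathbb P(Z_u\le1)\,du.$$
It is finite, because $Z_u\ge u\zeta_{u/2}/2$ and $\zeta_{u/2}$ exceeds the hitting time of $u/2$.

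We use two facts from excursion theory [15, Ch. XII]. Let $\mathsf n$ be Itô's measure of negative excursions, normalized so that the width $\zeta$ satisfies $\mathsf n[1-e^{-t\zeta}]=\sqrt{t/2}$. Then $\mathsf n[\text{depth}>h]=1/(2h)$. Each excursion is a basin and has a value $Z$.

* By Itô's theorem, the excursions below the running maximum on both sides of $0$, indexed by their level $u$, form a Poisson process of intensity $4\,du\,d\mathsf n$.
* By Bismut's decomposition, $\int_0^\infty\mathbb EF(\zeta_u,Z_u)\,du=\mathsf n[\zeta F(\zeta,Z)]$ for every $F\ge0$.

Define
$$\varphi(t,z)=\mathsf n\big[1-e^{-t\zeta}\mathbf 1\{Z\le z\}\big],\qquad\psi(t)=\varphi(t,1).$$
Since $Z$ is at most width times depth,
$$\mathsf n[Z>1,\ \zeta\le s]\le s/2.\tag{16}$$
Thus $\psi$ is finite on $[0,\infty)$ and smooth on $(0,\infty)$. Bismut's formula gives $\psi'(0)=c_0$. Brownian scaling gives $\varphi(t,z)=z^{-1/3}\psi(tz^{2/3})$.

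As the level rises, $Z_u$ grows at rate $\zeta_u$. When an excursion with values $(\zeta,Z)$ is absorbed, the pair $(\zeta_u,Z_u)$ jumps to $(\zeta_u+\zeta,\max(Z_u,Z))$. For $t>0$ and a nonnegative $\chi\in C_c^\infty(0,\infty)$, the process
$$e^{-t\zeta_u}\int_{Z_u}^\infty\chi(z)\,dz$$
decreases from $\int\chi$ to $0$. The compensation formula for its jumps, followed by Bismut's formula, yields
$$\int\chi(z)\,dz=\mathsf n\big[\zeta^2e^{-t\zeta}\chi(Z)\big]+4\int\chi(z)\varphi(t,z)\varphi_t(t,z)\,dz.$$
Since $\mathsf n[\zeta^2e^{-t\zeta};Z\le z]=-\varphi_{tt}$, we obtain $\varphi_{ttz}=4\varphi\varphi_t-1$. Integrating in $t$ at $z=1$ gives
$$\tfrac23t\psi''+\tfrac13\psi'-2\psi^2+t=\text{const}.\tag{17}$$

To find the constant, write $\psi=\sqrt{t/2}+\eta$, where $\eta(t)=\mathsf n[e^{-t\zeta};Z>1]$. The left side of (17) becomes
$$\tfrac23t\eta''+\tfrac13\eta'-2\eta^2-2\sqrt{2t}\,\eta.$$
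By (16), $\eta\le1/(2t)$. Moreover, $|\eta'|$ and $t\eta''$ are at most $\eta(0)/t$. Letting $t\to\infty$ shows that the constant is zero.

As $t\to0$, dominated convergence gives $t\psi''\to0$, so $c_0=6\psi(0)^2$. Substitution shows that
$$y(x)=24^{1/3}\psi(72^{-1/3}x^2)$$
is a positive solution of (14), and hence $c_0=c_*$.

Finally, the difference $e$ of two positive solutions satisfies $e''=(y_1+y_2)e$ and $e'(0)=0$. If $e(0)\neq0$, then $|e|$ is nondecreasing, which contradicts $e\to0$. Hence the solution is unique. ∎

### D. The Second-Stage Design and Its SE

Algorithm 1 chooses the silenced users by dynamic programming. It requires $O(K^2)$ pseudo-inverses and no knowledge of $S$ or $\sigma$.

---

**Algorithm 1:** ZF With User Silencing.

**Data:** $\mathbf G$, $\rho$, $\mathcal R$. **Result:** the served set $\mathcal U$.

1. For $0\le d<d'\le K+1$, give the edge $(d,d')$ the weight
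$$\sum_{k\in\mathcal R,\ d<k<d'}\ln\big(1+\rho/N_k(\mathcal R\setminus\{d,d'\})\big).$$
2. Find a path of maximum weight from $0$ to $K+1$.
3. Remove its vertices from $\mathcal R$ to obtain $\mathcal U$.
4. Serve $\mathcal U$ by ZF, with power $\rho$ per user.

---

Silencing further users cannot increase $N_k$. The sum rate of Algorithm 1 is therefore at least the weight of every path.

*Theorem 1:* Consider the model of Section II under (A1) and (A2), with an energy-optimal sequence of arms. Let $K\to\infty$ at fixed $\rho$. Each statement holds for both the lower and the upper limit in $K$, and the terms $O(1)$ and $o(1)$ refer to the subsequent limit $\rho\to\infty$.

1) The sum capacity per user is $\ln\rho+O(1)$.

2) If $\tau$ is odd, equal-power ZF of all regular users has SE per user $\ln\rho+O(1)$.

3) If $\tau$ is even, the SE per user of every nearly full ZF scheme tends to zero, for every $\rho>0$ and every power allocation.

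4) If $\tau$ is even, the best linear precoder and Algorithm 1 both have SE per user
$$\ln\rho-(c_*+o(1))\,(\sigma^2\ln\rho)^{1/3}.\tag{18}$$

5) If $b\ge\tau$, then for either parity there is a feasible arm on which equal-power ZF of all $K$ users has SE per user $\ln\rho+O(1)$.

*Proof:* The upper bounds in 1), 2) and 5) follow from (4).

*Parts 1) and 2).* The regular users $k$ and the centers of the corresponding groups $k$ form a triangular submatrix of $\mathbf G$. The sum capacity is thus at least $\sum_{k\in\mathcal R}\ln(\rho|h_{k,0}|^2)$. For odd $\tau$, Lemma 3a) gives each regular user a ZF rate of at least $\Gamma-\xi_k$. Lemma 1 completes both parts.

*Part 3).* Fix $\ell$, and let $I=[k-\ell,k+\ell]$. Let $X_k$ be the minimum over $u\le k<v$ in $I$ of the right side of (9) without the sum. Its law does not depend on $k$. By (7) and (11), $X_k\to0$ in probability as $\ell\to\infty$.

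For all but $o(K)$ users $k$, every user in $I$ is regular and served, so $1/N_k\le X_k$. Letting $K\to\infty$ and then $\ell\to\infty$ shows that $\mathcal B=\{k\in\mathcal U:1/N_k>\epsilon\}$ satisfies $\mathbb E|\mathcal B|=o(K)$ for every $\epsilon>0$.

Using $1/N_k\le\|\mathbf g_k\|^2$ and $\ln(1+x)\le\min(x,\sqrt x)$, the sum rate is at most
$$\epsilon K\rho+\sum_{k\in\mathcal B}\sqrt{q_k}\,\|\mathbf g_k\|\le\epsilon K\rho+\sqrt{K\rho}\,\Big(|\mathcal B|\sum_k\|\mathbf g_k\|^4\Big)^{1/4}.$$
By Hölder's inequality, its expectation is at most $\epsilon K\rho+o(K)$. Since $\epsilon$ is arbitrary, 3) follows.

*Part 4).* Fix $T$, and let $\ell=\lceil T(\Gamma/\sigma)^{2/3}\rceil$, so that
$$\Gamma/\ell\sim(\sigma^2\Gamma)^{1/3}/T.\tag{19}$$
Divide the users into blocks $I=[a,a+\ell]$ that share their endpoints. By Lemma 1, $K/\ell-o(K)$ blocks contain only regular users, and we use only these blocks.

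For $D\subset I$, define the discrete versions of (12):
$$\delta_D(k)=\min_{d\in D\cup\{a,a+\ell\}}\max_{[k,d]}S-S_k,\qquad W(I)=\min_D\Big\{\Gamma|D|+\sum_{k\in I}\delta_D(k)\Big\}.$$
Interpolate $S$ linearly, and set $f(x)=\frac{\ell}{T\Gamma}(S_{a+x\ell/T}-S_a)$. By (7), $f\Rightarrow B$ on $[0,T]$ as $\Gamma\to\infty$. Rounding positions and drains to integers shows that
$$|W(I)/\Gamma-W_T(f)|\le C\ell\Delta_I/\Gamma,$$
which tends to zero in mean by (11). By (7), $W(I)/\Gamma$ is also bounded in $L^2$. Therefore
$$\mathbb EW(I)/\Gamma\to\mathbb EW_T(B),\qquad\mathbb E\Delta_I=o(\Gamma^{1/3}).\tag{20}$$

For achievability, take the path through all block endpoints and through a minimizing set $D$ in each block. Apply (8) with $n$ equal to the better of the two path vertices adjacent to $k$. Each remaining user contributes at least $\Gamma-\delta_D(k)-\Delta_I$. Each block thus contributes at least
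$$(\ell-1)\Gamma-W(I)-\ell\Delta_I.$$
By (19) and (20), the SE per user of Algorithm 1 is at least
$$\Gamma-\Big(\frac{1+\mathbb EW_T(B)}T+o(1)\Big)(\sigma^2\Gamma)^{1/3}.\tag{21}$$

For the converse, fix $\epsilon\in(0,1)$ and any channel-dependent allocation $\mathbf q$. In a block $I$, let
$$D=\{n\in[a,a+\ell):q_n<\rho^\epsilon\}.$$
By (3), every $n\in D$ has $\bar r_n-r_n\ge(1-\epsilon)\Gamma-\ln2$.

Now take an interior user $k\notin D$, and let $d<k<d'$ be its neighbors in $D\cup\{a,a+\ell\}$. Let $u$ maximize $S$ on $(d,k]$, and let $v$ maximize $S$ on $(k,d']$. The increments of $S$ in $I$ are bounded by $\Delta_I$, so
$$\min(S_u,S_v)-S_k\ge\delta_D(k)-\Delta_I.$$
Moreover, $q_n\ge\rho^\epsilon$ for $u\le n<v$. With $\Lambda=\max_IS-\min_IS$, inequality (9) gives
$$1/J_k\le e^{\Delta_I}\big(2e^{\Delta_I-\delta_D(k)}+\ell e^{\Lambda-\epsilon\Gamma}\big).$$

On the event $E_I=\{2\Lambda+\ln\ell\le\epsilon\Gamma\}$, the last term in parentheses is at most $e^{-\Lambda}\le e^{-\delta_D(k)}$. On this event,
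$$\bar r_k-r_k\ge\ln J_k\ge\delta_D(k)-3\Delta_I.$$
Since $\bar r_k\ge r_k$ for every user, we obtain
$$\sum_{k=a}^{a+\ell-1}(\bar r_k-r_k)\ge(1-\epsilon)W(I)\mathbf 1_{E_I}-3\ell\Delta_I.$$
The right side does not depend on $\mathbf q$. By (7), $\mathbb P(E_I)\to1$, so the $L^2$ bound allows us to drop the indicator in the limit. From (4), (19) and (20), every linear precoder has SE per user at most
$$\Gamma-\Big((1-\epsilon)\frac{\mathbb EW_T(B)}T+o(1)\Big)(\sigma^2\Gamma)^{1/3}.\tag{22}$$
Letting $\epsilon\to0$ and $T\to\infty$ in (21) and (22), Lemma 5 gives (18).

*Part 5).* Select $\tau$ beams from each group whose index is divisible by $\tau$. Every user sees exactly one such group, and each group is seen by at most $\tau$ users. The arm is therefore feasible, and $\mathbf G$ is block diagonal.

In the block of user $k$, choose a unit vector $\mathbf w$ annihilated by the other rows, independently of $\mathbf g_k$. Then $1/N_k\ge|\mathbf g_k\mathbf w|^2$. Given $\mathbf w$, this variable is exponential with mean at least $\min_xp(x)$. The expected rate is at least $\Gamma-C$. ∎

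## IV. NUMERICAL ILLUSTRATION

This section evaluates the formulas above and reports no channel simulations. Shooting on the Taylor series of (14) gives $y(0)\approx0.866$, and hence $c_*\approx0.54$. The proofs do not use these approximations.

For $\tau=2$, the increments $\ln|h_{n,0}/h_{n,1}|^2$ of $S$ are i.i.d. standard logistic variables. Thus $\sigma^2=\pi^2/3$, and the leading loss in (18) is about $0.80(\ln\rho)^{1/3}$ nats per user.

For a second example, take $b=5$ and $p(x)\propto x(5\tau+1-x)$, which satisfies (A1) and (A2). When the ARs span $\tau=3$ or $\tau=5$ groups, nearly full ZF on the learned arm is within a constant per user of capacity. When they span $\tau=4$ groups, its SE per user tends to zero. The arm of Theorem 1, part 5), then achieves $\ln\rho+O(1)$ with the same training length.

The cube root grows slowly, so the lower-order terms in (18) may dominate it at practical SNRs. The collapse in part 3) holds at every SNR, but the number of users needed to observe it depends on $\tau$ and $\rho$.

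## V. CONCLUSION

We have determined the large-system SE of energy-optimal TSB for equally spaced users under (A1) and (A2), at the shortest training length that supports nearly all of them. For odd $\tau$, ZF has a bounded loss per user. For even $\tau$, nearly full ZF has vanishing SE per user, and the optimal linear loss follows a cube-root law with an exact constant. A bandit with small energy regret can therefore learn an arm that suits its second stage poorly. Irregular user positions, leakage between beams and channel estimation errors are left for future work.
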